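# From Half-Space Discrepancy to Bounded Black-Box Integrands in Rotation-Invariant Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled Monte Carlo samples are often analysed through their one-dimensional projections and then applied to integrands about which nothing is known. We justify this practice in high dimension. Consider any rotation-invariant coupling of polynomially many points on the unit sphere in $\mathbb R^d$. For every even $q\le d^{1-\varepsilon}$, the largest $L^q$ error over measurable integrands bounded by one equals, up to a power of $\log d$, the largest $L^q$ error over indicators of half-spaces. No smoothness, variation or separation condition is needed. Consequently, one random rotation of a suitable fixed set of polynomially many points matches independent sampling on the worst bounded integrand, up to logarithmic factors, down to failure probability $\exp(-d^{1-\varepsilon})$. We also obtain tail bounds for all randomly rotated spherical designs of fixed even strength. The range of moments is nearly optimal: the comparison fails at $q$ of order $d\log d$.

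## 1 Introduction and related work

Many variance reduction schemes arrange their samples in a geometric pattern and then rotate the pattern at random, which makes the estimator unbiased. Examples include orthogonal and antithetic ensembles (Rowland et al., 2018), stochastic cubature rules (Genz and Monahan, 1998) and quadrature-based random features (Munkhoeva et al., 2018). Their variance depends only on pairs of samples. Their probability of a large error is harder to control, because one rotation moves all the samples at once.

Rowland et al. (2018) approach this probability in two ways. They bound the *local discrepancy* of a one-dimensional projection of orthogonal samples. By the Koksma–Hlawka inequality, this controls integrands that depend on one linear form and have bounded variation. For the bounded black-box objectives of reinforcement learning, they give a separate argument specific to orthogonal blocks. We ask whether the first kind of information already implies the second. For rotation-invariant couplings of polynomial size on the sphere, and failure probabilities down to $\exp(-d^{1-\varepsilon})$, it does, up to logarithmic factors.

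Earlier results mostly concern particular patterns. Goldstein et al. (2017) prove that a random orthonormal basis samples any fixed measurable set accurately. Klartag and Regev (2011) prove a sampling theorem for random subspheres. Lin et al. (2020) obtain exponential bounds for orthogonal samples and certain functions of one linear form.

The closest general result is the Brascamp–Lieb inequality of Barthe et al. (2011, Proposition 9), which extends work of Carlen et al. (2004). For unit vectors $x_i$ with $\sum_i c_ix_ix_i^\top\preceq I$, a Haar rotation $U$ and functions $f_i\ge0$, it states that
$$\mathbb E\prod_i f_i(Ux_i)^{c_i/2}\le\prod_i\big(\mathbb E f_i(Ux_i)\big)^{c_i/2}.$$
Taking traces gives $\sum_i c_i\le d$. The resulting Chernoff bound is therefore that of at most $d/2$ independent samples, however many points are used. With $d^2$ points and target accuracy $d^{-1/2}$, it gives only a constant failure probability, and the variance gives order $1/d$. We obtain $\exp(-d^{1-\varepsilon})$ for suitable points.

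The contributions are as follows. The main text contains statements and a proof sketch, and complete proofs are in the Appendix.

- For every rotation-invariant ensemble of polynomial size, we show that half-spaces are the hardest bounded integrands, up to logarithmic factors, in all even moments up to $d^{1-\varepsilon}$ (Section 2).
- In the same range, we deduce that a single rotation of a fixed point set can attain the optimal error $\sqrt{q/m}$ up to logarithmic factors (Section 3.1).
- We prove tail bounds for every randomly rotated spherical design of fixed even strength (Section 3.2).
- We show that no single-rotation ensemble of polynomial size has worst-case failure probability below $\exp(-O(d\log d))$ at accuracy $1/4$ (Section 3.3).

The proof adapts the iteration that Adamczak and Wolff (2015) use for functions with bounded higher derivatives, which builds on Latała (2006). Here derivatives are replaced by martingale integrands, using Föllmer's change of drift on a manifold (see Lehec, 2017). We also smooth a data-dependent direction with Gaussian noise, a PAC-Bayesian device that Aden-Ali (2025) applies to Gaussian chaos.

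## 2 Local discrepancy and the worst bounded integrand

Throughout, $d\ge3$, $\mathbb S$ is the unit sphere of $\mathbb R^d$, and $\sigma$ is its uniform probability measure. We write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The letters $c,C$ denote positive constants, which are universal unless subscripts indicate otherwise.

### 2.1 Rotation-invariant ensembles

**Definition 2.1.** An *ensemble* is a random probability measure $\xi$ on $\mathbb S$ whose law is invariant under $O(d)$. It is an *$m$-sample ensemble* if $\xi=m^{-1}\sum_{i=1}^m\delta_{X_i}$. Put
$$\operatorname{err}(f)=\int f\,d(\xi-\sigma),\qquad \Delta(s)=(\xi-\sigma)\{x:\langle x,e_1\rangle\le s\},$$
and
$$\mathcal E_q=\sup_{|f|\le1}\|\operatorname{err}(f)\|_q,\qquad D_q=\sup_s\|\Delta(s)\|_q .$$
The first supremum is over all Borel functions $f:\mathbb S\to[-1,1]$.

Up to its sign and parametrisation, $\Delta$ is the local discrepancy of Rowland et al. (2018, Section 3). The quantity $\mathcal E_2^2$ is their minimax objective for the class of bounded functions. Higher moments measure confidence, since Markov's inequality gives
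$$\mathbb P\big(|\operatorname{err}(f)|>e\,\mathcal E_q\big)\le e^{-q}\qquad(|f|\le1).\tag{1}$$
Clearly $D_q\le\mathcal E_q$.

### 2.2 The comparison theorem

**Theorem 2.2.** For every ensemble, all even integers $2\le q\le d$ and $n\ge2$, and every $L\ge n$,
$$\mathcal E_q\le(CL)^{4n}\Big(D_q+(q/d)^{n/4}+e^{-L}\Big).$$

With polynomially many samples, the additive terms can be absorbed.

**Theorem 2.3 (Half-spaces are nearly the worst case).** Let $\alpha\ge1$, and consider an $m$-sample ensemble with $m\le d^\alpha$.

(i) For $0<\varepsilon<1$ and every even $2\le q\le d^{1-\varepsilon}$,
$$D_q\le\mathcal E_q\le\Lambda D_q,\qquad \Lambda=C_{\alpha,\varepsilon}(\log d)^{16\alpha/\varepsilon+8}.$$

(ii) For $\beta>17$, $d\ge d_0(\alpha)$ and every even $2\le q\le d/(\log d)^\beta$,
$$\mathcal E_q\le C_\alpha(\log d)^8\,D_q^{\,1-17/\beta}.$$

*Proof sketch.* Generate the rotation by Brownian motion. By duality, the $L^q$ error is a bias under a change of drift whose total energy is about $q$. The drift felt by a point $x$ is linear in $x$. This lets us rewrite the bias using a new bounded integrand and a weight $\varphi(\langle g,x\rangle)$, where $g$ is a fresh Gaussian vector.

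We repeat this step $n$ times. The means of the successive integrands contribute products of weights, which are superpositions of plane waves. A positivity argument then discards the last integrand. Only one-dimensional projections remain.

**Corollary 2.4 (A Koksma–Hlawka inequality without variation).** Let $x_1,\dots,x_m\in\mathbb S$, with $m\le d^\alpha$. Suppose their empirical measure differs from $\sigma$ by at most $D$ on every closed half-space. Let $X_i=Ux_i$, with $U$ Haar distributed on $O(d)$. For each Borel $f$ with $|f|\le1$,
$$\mathbb P\big(|\operatorname{err}(f)|>e\Lambda D\big)\le e^2\exp(-d^{1-\varepsilon}).$$

**Remark 2.5.** The integrand may depend on the points $x_i$, but not on $U$. The usual Koksma–Hlawka inequality holds surely and requires bounded variation. Corollary 2.4 trades that requirement for a small failure probability.

## 3 Confidence from a single rotation

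A *single-rotation ensemble* has $X_i=Ux_i$, where the $x_i$ are fixed and $U$ is Haar distributed on $O(d)$. If the $x_i$ span $\mathbb R^d$, some $d$ of the samples determine all the others.

### 3.1 Matching independent sampling

**Theorem 3.1.** Let $m\le d^\alpha$ and $0<\varepsilon<1$. Draw $x_1,\dots,x_m$ independently from $\sigma$ and fix them. With probability at least $0.9$, the resulting single-rotation ensemble satisfies $D_q\le C\sqrt{q/m}$ for all $q\ge2$, and
$$\mathcal E_q\le C\Lambda\sqrt{q/m}\qquad\text{for all even }2\le q\le d^{1-\varepsilon}.$$
On this event, every Borel $f$ with $|f|\le1$ and every $s>0$ satisfy
$$\mathbb P\big(|\operatorname{err}(f)|>s\big)\le e^2\exp\Big(-\min\big\{c\,ms^2/\Lambda^2,\ d^{1-\varepsilon}\big\}\Big).$$
Conversely, every $m$-sample ensemble has $\mathcal E_q\ge c\sqrt{q/m}$ for even $2\le q\le m$.

For an integrand chosen before the points, the upper bound follows from Hoeffding's inequality. Here one point set works for all integrands, including those chosen with knowledge of it. The converse is the standard sampling lower bound (compare Canetti et al., 1995).

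### 3.2 Spherical designs

A probability measure on $\mathbb S$ is a *$t$-design* if it agrees with $\sigma$ on polynomials of degree at most $t$. Designs underlie stochastic cubature rules. Their algebraic exactness turns out to control discontinuous integrands too.

**Theorem 3.2.** Let $t\ge2$ be even, and let $\xi$ be a Haar rotation of a $t$-design. For even $2\le q\le d$,
$$\mathcal E_q\le C_t(\log d)^{4t}(q/d)^{t/4}.$$
Hence, for Borel $|f|\le1$ and $0<s\le2$,
$$\mathbb P\big(|\operatorname{err}(f)|>s\big)\le e^2\exp\big(-c_t\,d\,s^{4/t}/(\log d)^{16}\big).$$

For $t=2$ this recovers the Brascamp–Lieb rate up to logarithms. For $t\ge4$ it improves the power of $s$. For example, the explicit 5-designs of Arman et al. (2026) have at most $72d^2$ points. After one rotation, they integrate any function bounded by one to accuracy $Cq(\log d)^{16}/d$ with probability at least $1-e^{-q}$, for even $q\le d$.

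### 3.3 The limit of one rotation

**Theorem 3.3.** Let $d\ge C$ and $m\le e^{cd}$. For every single-rotation ensemble of $m$ samples there is a Borel set $E\subset\mathbb S$ with
$$\mathbb P\big(\operatorname{err}(\mathbf 1_E)\ge1/4\big)\ge\exp\big(-Cd\log(2m)\big).$$
In particular, $\mathcal E_q\ge c$ whenever $q\ge d\log(2m)$.

Take $m=d^2$ and the points of Theorem 3.1. At $q\approx d\log(2m)$ we have $D_q=O(\sqrt{\log d/d})$, while $\mathcal E_q\ge c$. Neither form of Theorem 2.3 can therefore extend to such $q$.

## 4 Gradient estimation and random lengths

Let $F:\mathbb R^d\to[-R,R]$ be Borel, and let $\tau>0$. The evolution strategies estimator with directions of fixed length $\sqrt d$ is
$$\widehat\nabla=\frac{\sqrt d}{m\tau}\sum_{i=1}^mF\big(\theta+\tau\sqrt d\,X_i\big)X_i .$$
Its error is also controlled by one-dimensional statistics. Put $T_b=\int(\sqrt d\,|\langle x,e_1\rangle|-b)_+\,\xi(dx)$.

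**Corollary 4.1.** Under the assumptions of Theorem 2.3(i), for every unit vector $z$ and every $b>0$,
$$\big\|\langle z,\widehat\nabla-\mathbb E\widehat\nabla\rangle\big\|_q\le\frac R\tau\big(b\Lambda D_q+2\|T_b\|_q\big).$$
For a single-rotation ensemble drawn as in Theorem 3.1, with probability at least $0.8$, the left side is at most $C\Lambda(R/\tau)\sqrt{q\log(2m)/m}$ for all such $F,\theta,z,q$.

**Remark 4.2.** Other isotropic marginals, including the Gaussian, are obtained from samples $r_iX_i$ with i.i.d. lengths independent of the directions. For $f:\mathbb R^d\to[-1,1]$, apply the results to $\bar f(x)=\mathbb Ef(r_1x)$. Given the directions, Hoeffding's inequality bounds the remaining erro
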